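# The Price of Guaranteeing Second-Order Stochastic Dominance from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is computed from $M$ i.i.d. observations. It must dominate a benchmark in the second order, exactly, with probability $1-\beta$ under every distribution on a known compact set. We ask how good such a decision can be when payoffs are continuous and concave in a $d$-dimensional decision.

We propose a convex model that imposes dominance over Kullback–Leibler balls around several batches of the sample. It has the required guarantee for an explicit radius that depends neither on the payoffs nor on the dimension of the uncertainty. For polyhedral data it is a finite second-order cone program.

For fixed $d$ and superpolynomially small $\beta\ge e^{-M}$, the model is optimal with leading constant one, on every problem and at every distribution. Any cost that another method with the same guarantee attains, outside an event of superpolynomially small probability, the model attains in the same sense with an arbitrarily small fraction of extra data.

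For fixed $\beta\le 1/4$, the optimal regret has order $M^{-1/a}$, where $a>2$ is the lower-tail exponent of the benchmark. This holds for affine payoffs under full-support, Slater-type and nondegeneracy conditions. In an explicit problem with $m\ge3$ risky assets the optimal order is $M^{-1/m}$. There, the type-1 Wasserstein model loses at least order $M^{-1/(2m+2)}$ for every deterministic radius that provides the guarantee.

## 1. Introduction

### 1.1 Optimization with SOSD constraints

**Definition 1 (Second-order stochastic dominance, SOSD).** We write $X\succeq_{(2)}^P Y$ if $\mathbb E_P(t-X)^+\le \mathbb E_P(t-Y)^+$ for all $t\in\mathbb R$.

[Dentcheva and Ruszczyński 2003] introduced the problem

$$[\mathrm{SOSDCP}]\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\succeq^P_{(2)} f_0(\xi).$$

The following assumption is in force throughout.

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^d$ and $\Xi\subset\mathbb R^m$ are nonempty and compact, and $\mathcal X$ is convex. The functions $f$ and $f_0$ are continuous, and $f$ is concave in $x$.

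Let $\mathcal M(\Xi)$ be the set of distributions on $\Xi$. Put $\underline y=\min_\Xi f_0$, $\bar y=\max_\Xi f_0$, and

$$G_{x,t}(\xi)=\min\{t,f(x,\xi)\}-\min\{t,f_0(\xi)\}.$$

The feasible set of SOSDCP is the compact convex set

$$\mathcal K(P)=\{x\in\mathcal X:\ \mathbb E_PG_{x,t}\ge0\ \ \forall t\in\mathbb R\}.$$

When $P$ is known only through a sample, [Peng and Delage 2024] require $x\in\mathcal K(Q)$ for every $Q$ within type-1 Wasserstein distance $\epsilon$ of the empirical distribution. We call their model WDRSOSDCP. They prove that its solution lies in $\mathcal K(P)$ with high probability for a suitable $\epsilon$ of order $M^{-1/m}$, when $m>2$. Their consistency theorem, however, concerns a problem in which dominance is relaxed by a constant $\phi>0$. This leaves open what the exact guarantee has to cost, and which method pays the least for it.

**Definition 2 (Safe policy).** A policy maps $M$ observations, possibly with randomization, to a point of $\mathcal X$ or to an abstention. Its cost is $c^\top x$ if it returns $x$, and $+\infty$ if it abstains. It is *$\beta$-safe* if, for every $Q\in\mathcal M(\Xi)$, an i.i.d. sample from $Q$ leads it to return a point outside $\mathcal K(Q)$ with probability at most $\beta$.

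We write $L=\log(1/\beta)$.

### 1.2 Data-driven dominance using batched ambiguity

Let $P,Q$ have densities $p,q$ with respect to a common measure. The Kullback–Leibler (KL) divergence and the Rényi divergence of order $1-\theta$, for $0<\theta\le1/2$, are

$$D_0(P\|Q)=\mathbb E_P\log\frac pq,\qquad D_\theta(P\|Q)=-\frac1\theta\log\int p^{1-\theta}q^\theta .$$

Let $\mathcal P_\theta(P,\rho)=\{Q\in\mathcal M(\Xi):D_\theta(P\|Q)\le\rho\}$. Its members may put mass outside the support of $P$.

Split the sample into $n$ disjoint batches of size $N=\lfloor M/n\rfloor$, where $d<n\le M$. Let $\hat P_1,\dots,\hat P_n$ be their empirical distributions. Our model is

$$[\mathrm{BDRSOSDCP}]\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\succeq^Q_{(2)}f_0(\xi)\quad\forall Q\in\bigcup_{j=1}^n\mathcal P_0(\hat P_j,r),$$

with

$$r=\frac{L+\log\binom nd}{(n-d)N}.\tag{1}$$

We denote by $\hat{\mathcal K}_j$ the compact convex subset of $\mathcal X$ allowed by batch $j$. Ties are broken by minimizing $(c^\top x,x_1,\dots,x_d)$ lexicographically. The model abstains if it is infeasible, which cannot happen when $f_0=f(x_0,\cdot)$ for some $x_0\in\mathcal X$.

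Our results are as follows.

- The model is $\beta$-safe under Assumption 1 alone (Theorem 1).
- For fixed $d$, $\beta\ge e^{-M}$ and superpolynomially small error probabilities, no safe policy can save a fixed fraction of its observations. This holds even for a policy designed for the true distribution (Theorem 2 and Corollary 1).
- For polyhedral data the model has an exact finite conic formulation (Theorem 3).
- At fixed confidence and under Assumptions 3 and 4, it attains the optimal rate, which is set by the lower tail of the benchmark (Theorem 4).
- In a portfolio example, WDRSOSDCP with a safe deterministic radius needs more than the square of the optimal sample size (Theorem 5).

### 1.3 Relevant studies

- **Robust dominance.** The constraint is due to [Dentcheva and Ruszczyński 2010]. [Peng and Delage 2024] and [Mei et al. 2022] treat Wasserstein balls through sequences of upper and lower bounds.
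- **Optimality of KL balls.** [Van Parys et al. 2021] prove that these balls give asymptotically optimal cost predictions at a fixed exponential confidence rate. [Liu et al. 2023] study smoothed versions on continuous spaces. [Bennouna and Van Parys 2021] treat other confidence regimes on finite spaces. Theorem 2 instead concerns exact feasibility for a continuum of constraints. It is nonasymptotic and uniform over problems and distributions.
- **Calibration of the radius.** [Duchi et al. 2021] and [Xue et al. 2022] give asymptotic calibrations. [Gao 2023] shows that Wasserstein radii of order $M^{-1/2}$ can suffice for bounding expected losses. Section 4 shows that exact dominance nevertheless has a curse of dimensionality.
- **Testing a fixed pair.** [Davidson and Duclos 2013] identify the tails as the obstacle to establishing dominance. [Arnold et al. 2026] develop anytime-valid dominance tests by betting.

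Our proofs use the compression argument of [Calafiore and Campi 2006], applied to batches, and an inequality of [Ming et al. 2026]. They also use offset symmetrization, as in [Liang et al. 2015], and the change of measure behind the strong converse to Stein's lemma.

## 2. Statistical Properties

### 2.1 Dual representation

The next lemma is a case of divergence duality [Honda and Takemura 2010; Ben-Tal et al. 2013]. We prove the form that we need.

**Lemma 1.** Let $0\le\theta\le1/2$, $s=\theta/(1-\theta)$ and $\rho>0$. Let $G$ be continuous on $\Xi$ with $b:=-\min_\Xi G>0$. Put

$$\Phi(\lambda)=-\frac1s\log\mathbb E_P(1+\lambda G)^{-s},$$

read as $\mathbb E_P\log(1+\lambda G)$ when $s=0$. Then $\mathbb E_QG\ge0$ for all $Q\in\mathcal P_\theta(P,\rho)$ if and only if $\Phi(\lambda)\ge\rho$ for some $\lambda\in(0,1/b]$.

*Proof.* Write $W=1+\lambda G$. Hölder's inequality, or Jensen's when $s=0$, gives
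$$D_\theta(P\|Q)\ge\Phi(\lambda)-\log\mathbb E_QW.$$
This proves sufficiency.

Conversely, suppose that $\Phi<\rho$ on $[0,1/b]$. By upper semicontinuity its maximum $\Phi^*$ is less than $\rho$. Choose $\xi_0$ with $G(\xi_0)=-b$. For $\lambda<1/b$, define

$$h=\mathbb E_PW^{-s},\qquad g=h^{-1}\mathbb E_P[GW^{-1-s}],\qquad Q_\lambda=h^{-1}W^{-1-s}P+\lambda g\,\delta_{\xi_0}.$$

If $\lambda g\ge0$, then $Q_\lambda$ is a probability measure, $D_\theta(P\|Q_\lambda)\le\Phi(\lambda)$, and $\mathbb E_{Q_\lambda}G=g(1-\lambda b)$.

If $g\le0$ at $\lambda=0$, take $\lambda=0$. Otherwise take a zero of $g$, if there is one. In the remaining case $0<g\le e^{s\rho}\mathbb E_PG^+$ throughout, and we let $\lambda\uparrow1/b$. In every case, for each $w>0$ we obtain a $Q_\lambda$ with $\mathbb E_{Q_\lambda}G<wb$.

The measure $(1-w)Q_\lambda+w\delta_{\xi_0}$ then gives $G$ a negative mean. Its divergence is at most $\Phi^*-\log(1-w)$, which is below $\rho$ for small $w$. ∎

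Put $b_x(t)=\max_\Xi(-G_{x,t})^+$, and let $I_j$ index batch $j$. Taking $\nu=1/\lambda$ in Lemma 1 shows that $x\in\hat{\mathcal K}_j$ if and only if, for every $t$,

$$\exists\,\nu\ge b_x(t):\qquad \prod_{i\in I_j}\big(\nu+G_{x,t}(\hat\xi_i)\big)^{1/N}\ge e^r\nu.\tag{2}$$

When $b_x(t)=0$, one takes $\nu=0$. Condition (2) bounds $\nu$, so $\hat{\mathcal K}_j$ has a closed graph as a function of the data. The solutions and events used below are therefore measurable.

### 2.2 Finite sample guarantee

**Theorem 1 (Finite sample guarantee).** Under Assumption 1, BDRSOSDCP with the radius (1) is $\beta$-safe.

For example, if $n=2d$ divides $M$, then $r\le 2(L+d\log4)/M$.

*Proof.* We use the following consequence of [Ming et al. 2026, Theorem 3.3]. If $E_1,\dots,E_N$ are independent and nonnegative with means at most one, then for all $u>0$,

$$\Pr\Big(\max_{0\le\lambda\le1}\prod_{i=1}^N(1-\lambda+\lambda E_i)\ge u\Big)\le\frac1u.$$

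Let the data come from $P$, and fix $x\in\mathcal X\setminus\mathcal K(P)$. Choose $t$ with $\mathbb E_PG_{x,t}<0$. Apply the inequality to $E_i=1+G_{x,t}(\hat\xi_i)/b_x(t)$. Together with Lemma 1, it gives

$$\Pr(x\in\hat{\mathcal K}_j)\le e^{-Nr}.\tag{3}$$

Suppose that the model returns $\hat x$. The points of $\mathcal X$ that strictly precede $\hat x$ in our lexicographic order form a convex set $S$, which misses $\bigcap_j\hat{\mathcal K}_j$. By Helly's theorem, some $d+1$ of the sets $S,\hat{\mathcal K}_1,\dots,\hat{\mathcal K}_n$ have empty intersection. One of them is $S$, since the others contain $\hat x$. Hence $\hat x=x_J$ for some set $J$ of $d$ batches, where $x_J$ solves the problem with only those batches.

For fixed $J$, the other $n-d$ batches are independent of $x_J$ and of each other. By (3), the probability that $x_J$ exists, lies outside $\mathcal K(P)$ and is allowed by all of them is at most $e^{-(n-d)Nr}$. Summing over $J$ gives $\binom nde^{-(n-d)Nr}=\beta$. ∎

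### 2.3 Optimality among all safe policies

**Theorem 2 (Optimal use of the data).** Let Assumption 1 hold. Let $0<\eta\le1/24$, and suppose that

$$L\le M,\qquad \frac{4(d+1)^2}{\eta^2}\le\log\frac1\delta\le\eta^2L.\tag{4}$$

Let $P\in\mathcal M(\Xi)$ and $v\in\mathbb R$. Suppose that some $\beta$-safe policy with $M$ observations from $P$ has cost above $v$ with probability less than $\delta/2$.

Then BDRSOSDCP with $\lceil(1+22\eta)M\rceil$ observations and $n=\lceil d/\eta\rceil$ batches is $\beta$-safe. Under $P$, its cost exceeds $v$ with probability at most

$$5M^4\,\delta^{\,\eta^4/(60(d+1)^2)}.$$

The competing policy may be tailored to $P$ and $v$, whereas BDRSOSDCP uses none of $P$, $v$, $\delta$. No constraint qualification is required.

Call a sequence *negligible* if it is $O(M^{-k})$ for every $k$.

**Corollary 1 (Leading constant one).** Fix $d$ and $\eta\in(0,1/24]$, and let $\beta_M\ge e^{-M}$ be negligible. Let the problem, the distribution and the target $v_M$ vary arbitrarily with $M$, subject to Assumption 1. Suppose that some $\beta_M$-safe policies with $M$ observations miss $v_M$ with negligible probability $p_M$. Then the model of Theorem 2 also misses $v_M$ with negligible probability.

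*Proof.* For large $M$, apply Theorem 2 with $\delta=\max\{3p_M,\beta_M^{\eta^2}\}$. ∎

To prove Theorem 2, we compare both policies with the population problem

$$V_\theta(P,\rho)=\min\{c^\top x:\ x\in\mathcal K(Q)\ \ \forall Q\in\mathcal P_\theta(P,\rho)\},$$

where $\min\emptyset=+\infty$. We take $\theta$ small but positive, because a KL divergence can be large on account of events too rare to be observed.

**Proposition 1 (Lower bound for every safe policy).** Let $0<\eta\le1/24$ and assume (4). Put

$$\Lambda=\log\frac1\delta,\qquad T=\frac{(d+1)L}{\Lambda},\qquad\theta=\frac\eta T,\qquad\rho=(1-6\eta)\frac LM.$$

If $v<V_\theta(P,\rho)$, then every $\beta$-safe policy with $M$ observations from $P$ has cost above $v$ with probability at least $\delta/2$.

*Proof.* **Step 1: finitely many alternatives.** By Helly's theorem for compact convex sets, there are $Q_1,\dots,Q_{d+1}\in\mathcal P_\theta(P,\rho)$ such that no point of $\bigcap_j\mathcal K(Q_j)$ has cost at most $v$.

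Let $A_j$ be the event that the policy returns a point outside $\mathcal K(Q_j)$. Then $Q_j^M(A_j)\le\beta$, and a cost of at most $v$ implies $\bigcup_jA_j$.

**Step 2: truncating the likelihood ratios.** Fix $j$. Put $\ell=\ell_j=\log(p/q_j)\in(-\infty,\infty]$ and $\tau=1-\mathbb E_Pe^{-\ell}\ge0$. Define the nonnegative functions

$$k(z)=\int_0^z(e^{-\theta u}-e^{-u})\,du,\qquad k_0(z)=z+e^{-z}-1.$$

Then
$$\mathbb E_Pk(\ell)+\tau=\frac{1-\mathbb E_Pe^{-\theta\ell}}\theta\le\rho.$$

For $0\le u\le T$ we have $e^{-\theta u}-e^{-u}\ge e^{-\eta}(1-\theta)(1-e^{-u})$. For $u<0$ we have $e^{-u}-e^{-\theta u}\ge(1-\theta)(e^{-u}-1)$. Hence $k\ge(1-2\eta)k_0$ on $(-\infty,T]$, and $k\ge(1-2\eta)(T-1)$ on $(T,\infty]$. It follows that

$$\mathbb E_P[k_0(\ell);\ell\le T]+(T-1)P(\ell>T)+\tau\le(1-4\eta)\frac LM.\tag{5}$$

Let $B=\bigcup_j\{\ell_j>T\}$ and $\pi=P(B)$. Since $T\ge2/\eta^2$, inequality (5) gives

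$$\pi\le(1-3\eta)\frac\Lambda M\le\eta^2\frac LM\le\eta^2,\qquad (1-\pi)^M\ge e^{-M\pi/(1-\pi)}\ge\delta.$$

**Step 3: concentration outside $B$.** Let $R=P(\cdot\mid B^c)$. We have

$$\mathbb E_P[\ell;B^c]=\mathbb E_P[k_0(\ell);B^c]+\tau+\mathbb E_P[e^{-\ell}-1;B].$$

For $z<0$ we have $k_0(z)\ge z^2/2$, so
$$e^{-z}-1=k_0(z)+|z|\le(1+\eta)k_0(z)+\frac1{2\eta}.$$
For $z\ge0$ we have $e^{-z}-1\le0$. Using (5),

$$\mathbb E_R\ell\le\frac{(1+\eta)(1-4\eta)+\eta/2}{1-\eta^2}\cdot\frac LM\le(1-2\eta)\frac LM.$$

Also, $k_0(z)\ge z^2/(2+z)$ for $z\ge0$. Thus $z^2\le(T+2)k_0(z)$ for all $z\le T$, and (5) gives $\mathbb E_R\ell^2\le TL/M$. By Chebyshev's inequality and (4),

$$R^M\Big(\exists j:\ \sum_{i=1}^M\ell_j(\hat\xi_i)>(1-\eta)L\Big)\le\frac{(d+1)T}{\eta^2L}\le\frac14.$$

**Step 4: change of measure.** Let $E$ be the event that all $d+1$ sums are at most $(1-\eta)L$. Steps 2 and 3 give $P^M(E)\ge3\delta/4$. On the other hand,

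$$P^M(E\cap A_j)\le e^{(1-\eta)L}Q_j^M(A_j)\le\beta^\eta.$$

By (4), $(d+1)\beta^\eta\le\delta/4$. Hence $E\setminus\bigcup_jA_j$ has probability at least $\delta/2$. ∎

**Proposition 2 (Upper bound for BDRSOSDCP).** Let $0<\eta\le1/24$, $0<\theta\le1/2$, $\theta\rho\le\eta$ and $r\le(1-\eta)^3\rho$. Under $P$, the cost of BDRSOSDCP exceeds $V_\theta(P,\rho)$ with probability at most

$$n(8N)^4\exp(-\eta^2\theta N\rho/60).$$

*Proof.* We may assume that $V_\theta(P,\rho)$ is finite. Let $x$ attain it, and write $G_t=G_{x,t}$. It suffices to bound $\Pr(x\notin\hat{\mathcal K}_1)$ and multiply by $n$. By continuity in $t$, only rational $t$ with $b_x(t)>0$ need to be considered.

Let $s=\theta/(1-\theta)$ and $\chi(u)=(1-(1+u)^{-s})/s$, so that $\chi(u)\le\log(1+u)$. For each such $t$, Lemma 1 gives $\lambda_t\in(0,1/b_x(t)]$ with

$$\mathbb E_P\chi(\lambda_tG_t)\ge\frac{1-e^{-s\rho}}s\ge(1-\eta)\rho.$$

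**Step 1: the mean controls the variance.** The numbers $s\chi(w)$ and $w/(1+w)$ have the same sign, and the first is no larger in absolute value. Therefore

$$\chi(u)-u\chi'(u)=(1+s)\int_0^u\frac w{1+w}\chi'(w)\,dw\ge\frac s2\chi(u)^2.$$

With $\tilde u=(1-\eta)u$, the tangent inequality at $\tilde u$ now gives

$$\chi(\tilde u)-(1-\eta)\chi(u)\ge\eta\big(\chi(\tilde u)-\tilde u\chi'(\tilde u)\big)\ge\frac{\eta s}2\chi(\tilde u)^2.$$

So the function $z_t=\eta s\,\chi((1-\eta)\lambda_tG_t)$, which takes values in $[-1,1]$, satisfies

$$\mathbb E_Pz_t\ge A+\tfrac12\mathbb E_Pz_t^2,\qquad A:=\eta s(1-\eta)^2\rho.\tag{6}$$

Put $\Delta=\eta A$, and let $\hat{\mathbb E}$ denote the batch average. If $\hat{\mathbb E}z_t\ge A-\Delta$ for all $t$, then
$$\hat{\mathbb E}\log(1+(1-\eta)\lambda_tG_t)\ge(1-\eta)^3\rho\ge r,$$
and so $x\in\hat{\mathcal K}_1$. Since $\Delta/50\ge\eta^2\theta\rho/60$, it remains to show that

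$$\Pr(\exists t:\ \hat{\mathbb E}z_t<A-\Delta)\le(8N)^4e^{-N\Delta/50}.\tag{7}$$

This is trivial unless $N\Delta\ge25/4$, which we now assume.

**Step 2: a second sample.** Let $\hat{\mathbb E}'$ be the average over an independent batch. Put $\varphi(z)=z-z^2/4$ and $\sigma_t^2=\mathbb E_Pz_t^2$. By (6) and Chebyshev's inequality, for each $t$,

$$\Pr\big(\hat{\mathbb E}'\varphi(z_t)<A-\Delta/2\big)\le\frac{(25/16)\sigma_t^2}{N(\Delta/2+\sigma_t^2/4)^2}\le\frac{25}{8N\Delta}\le\frac12.$$

The left side of (7) is therefore at most twice the probability that $\hat{\mathbb E}'\varphi(z_t)-\hat{\mathbb E}z_t\ge\Delta/2$ for some $t$.

Round all values of $z_t$ down to the grid of mesh $\Delta/10$ starting at $-1$. The difference remains at least $\Delta/4$. The grid has $K\le3.2N+1$ points in $[-1,1]$.

**Step 3: counting the rounded vectors.** Fix the $2N$ observations. The rounded value at $\xi$ is determined by the signs of $G_t(\xi)-u_k\nu$, where $\nu=1/\lambda_t$ and the $u_k$ are at most $K$ constants. The function $t\mapsto G_t(\xi)$ has at most two breakpoints and three affine pieces.

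Hence the rounded vector is determined by the face containing $(t,\nu)$ in an arrangement of $H\le2N(2+3K)\le30N^2$ lines. There are at most $2H^2+1\le1801N^4$ faces.

**Step 4: random swaps.** Pair the observations of the two batches, and swap each pair independently with probability $1/2$. This preserves their joint law. For rounded values $z,z'$ of a pair,

$$\varphi(z')-z=U-\frac{z^2+z'^2}8,\qquad U=(z'-z)\Big(1-\frac{z+z'}8\Big).$$

A swap changes the sign of $U$, and $U^2\le\frac{25}8(z^2+z'^2)$. Since $\cosh u\le e^{u^2/2}$, the mean of $\exp\big(\frac2{25}(\varphi(z')-z)\big)$ over the swap is at most one.

By Markov's inequality, each rounded vector produces a difference of at least $\Delta/4$ with probability at most $e^{-N\Delta/50}$. As $2\cdot1801\le8^4$, this proves (7). ∎

*Proof of Theorem 2.* Safety follows from Theorem 1. With $\Lambda,\theta,\rho$ as in Proposition 1, the hypothesis forces $V_\theta(P,\rho)\le v$.

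By (4), we have $\log\binom nd\le n\le(d+1)/\eta\le\eta L\le\eta M$. Hence $(1+21\eta)M\le nN\le2M$. Since $n-d\ge(1-\eta)n$,

$$r\le\frac{L}{(1-\eta)^2(1+21\eta)M}\le(1-\eta)^3\rho.$$

The last step uses $(1-\eta)^5(1-6\eta)\ge1-11\eta\ge(1+21\eta)^{-1}$.

Proposition 2 therefore applies. Its prefactor is at most $(16M)^4/n^3\le5M^4$, because $n\ge24$. Finally, $N\rho\ge L/n\ge\eta L/(d+1)$, so $\eta^2\theta N\rho\ge\eta^4\Lambda/(d+1)^2$. ∎

## 3. Exact Solution Scheme

For a single discrete distribution, it suffices to check dominance at the values of the benchmark [Dentcheva and Ruszczyński 2003]. A finite set of thresholds also suffices here, although the balls contain distributions that are not discrete.

**Assumption 2.** The sets $\mathcal X$ and $\Xi$ are polytopes. The benchmark $f_0$ is a minimum of finitely many affine functions. The payoff $f$ is a minimum of finitely many functions $f_k$, $k\ge1$, each affine in $x$ and in $\xi$ separately.

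Define the polytope
$$\mathcal H=\{(\xi,y):\xi\in\Xi,\ \underline y\le y\le f_0(\xi)\}.$$
Let $\mathcal T_j$ consist of the $y$-coordinates of its vertices and the values $f_0(\hat\xi_i)$ for $i\in I_j$.

**Theorem 3 (Finite conic reformulation).** Under Assumptions 1 and 2, BDRSOSDCP is equivalent to minimizing $c^\top x$ over $x\in\mathcal X$ and $\nu,w\ge0$, subject to the following constraints for all $j$ and all $t\in\mathcal T_j$:

$$\begin{aligned}
&e^r\nu_{jt}\le\prod_{i\in I_j}w_{it}^{1/N},\\
&w_{it}\le\nu_{jt}+G_{x,t}(\hat\xi_i)&&\forall i\in I_j,\\
&\nu_{jt}\ge y-f_k(x,\xi)&&\forall k\ge1,\ \forall(\xi,y)\in\mathcal H\text{ with }y\le t.
\end{aligned}$$

This problem can be written as a finite second-order cone program.

*Proof.* For $t\ge\underline y$,

$$b_x(t)=\max\{(y-f(x,\xi))^+:\ (\xi,y)\in\mathcal H,\ y\le t\}.\tag{8}$$

Thus the displayed constraints say that (2) holds on $\mathcal T_j$. We show that (2) then holds for every $t$.

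At $t=\underline y$ we have $G_{x,t}\le0$. So (2) forces $\nu=0$, and hence $f(x,\cdot)\ge\underline y$ on $\Xi$. Then $G_{x,t}=0$ for all $t\le\underline y$. For $t\ge\bar y$ we have $G_{x,t}\ge G_{x,\bar y}$, which suffices.

Now let $t_1<t_2$ be consecutive points of $\mathcal T_j$. The objective in (8) is convex in $(\xi,y)$, so its maximum is attained at a vertex of $\mathcal H\cap\{y\le t\}$. For $t\in(t_1,t_2)$, each such vertex is either a fixed vertex of $\mathcal H$ or the point at height $t$ on a fixed edge. That point is affine in $t$. Hence $b_x$, which is continuous, is convex on $[t_1,t_2]$.

On the same interval each $G_{x,t}(\hat\xi_i)$, $i\in I_j$, is concave in $t$. The geometric mean is concave and nondecreasing. So the linear interpolation of $\nu_{jt_1}$ and $\nu_{jt_2}$ satisfies (2) on $[t_1,t_2]$.

Finally, the first displayed constraint is second-order cone representable [Ben-Tal and Nemirovski 2001]. The second is polyhedral, and the third becomes a finite linear system by linear programming duality. ∎

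The set $\mathcal T_j$ can be exponentially large in $m$. Suppose, however, that $\Xi$ is a box and that $f(x,\cdot)$ and $f_0$ are affine, as in the experiments of [Peng and Delage 2024]. For fixed $x$, the image of $\Xi$ under $(f(x,\cdot),f_0)$ is a sum of $m$ segments in the plane, so it has at most $2m$ vertices. Applying the proof to this polygon shows that feasibility of $x$ is decided by at most $N+2m$ univariate concave maximizations per batch.

## 4. Application to Portfolio Optimization

### 4.1 The optimal rate

We now fix $P$ and allow ordinary confidence levels. Let $v^*$ be the optimal value of SOSDCP. The *regret* of a policy is its cost minus $v^*$. Put $F(u)=P(f_0\le\underline y+u)$.

**Assumption 3.** The support of $P$ is $\Xi$. There are $a>2$ and $\underline k,\bar k>0$ with $\underline ku^a\le F(u)\le\bar ku^a$ on $[0,\bar y-\underline y]$. Some $\bar x\in\mathcal X$ satisfies $\min_\Xi f(\bar x,\cdot)>\underline y$ and $\mathbb E_PG_{\bar x,t}>0$ for all $t>\underline y$.

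For example, $a=m$ when $\Xi$ is a box, the density is bounded above and away from zero, and the benchmark is linear with $m$ nonzero weights.

Under full support, every $x\in\mathcal K(P)$ satisfies $f(x,\cdot)\ge\underline y$ on $\Xi$. The next assumption says that raising this floor has a positive price.

**Assumption 4.** The set $\Xi$ is convex, and $f(x,\cdot)$ and $f_0$ are affine. No optimal solution of SOSDCP satisfies $f(x,\cdot)\ge f_0$ on all of $\Xi$. There is $\mu>0$ such that

$$c^\top x-v^*\ge\mu\Big(\min_\Xi f(x,\cdot)-\underline y\Big)\qquad\forall x\in\mathcal K(P).$$

**Theorem 4 (Price of exact dominance).** Let Assumptions 1 and 3 hold, and let $\delta\in(0,1)$. There are $C,\gamma>0$, independent of $M$ and $\beta$, such that the following hold whenever $\beta\le1/4$ and $L/M$ is small enough.

1. BDRSOSDCP with $n=2d$ has regret at most $C(L/M)^{1/a}$ with probability at least $1-\delta$.
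2. If Assumption 4 also holds, every $\beta$-safe policy has regret above $\gamma(L/M)^{1/a}$ with probability at least $1-\beta-\sqrt\beta$.

*Proof.* Shift $f$ and $f_0$ so that $\underline y=0$. Below, $C_i$ and $\gamma_i$ are positive constants that depend only on the problem and on $P$.

**Part 1.** Let $x^*$ be optimal, and choose $\sigma\in(0,\bar y]$ with $f(\bar x,\cdot)\ge\sigma$. For $\omega\in(0,1/2]$, let $x=(1-\omega)x^*+\omega\bar x\in\mathcal K(P)$. Write $X$, $X^*$, $Y$ for the payoffs of $x$, $x^*$ and the benchmark, and $G_t=G_{x,t}$.

By concavity, $X\ge(1-\omega)X^*+\omega\sigma\ge\omega\sigma$ on $\Xi$. Thus $G_t\ge0$ for $t\le\omega\sigma$, and only thresholds $t\in(\omega\sigma,\bar y]$ matter. We first show that for these,

$$\mathbb E_PG_t\ge2\gamma_1\omega t^a.\tag{9}$$

For $t\ge\sigma/2$, this follows from $\mathbb E_PG_t\ge\omega\,\mathbb E_PG_{\bar x,t}$ and compactness.

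For $t<\sigma/2$, put $h=\omega\sigma/2$. If $X^*\le\sigma/2$, then $X\ge X^*+h$. Otherwise $X>t$. In both cases $(t-X)^+\le(t-h-X^*)^+$. Since $X^*$ dominates $Y$,

$$\mathbb E_PG_t\ge\mathbb E_P(t-Y)^+-\mathbb E_P(t-h-Y)^+\ge hF(t/2),$$

which gives (9).

The distribution function $F_X$ of $X$ satisfies
$$uF_X(u)\le\mathbb E_P(2u-X)^+\le\mathbb E_P(2u-Y)^+\le2uF(2u),$$
so $F_X(u)\le C_1u^a$. Let $\hat F_X$ and $\hat F$ be the empirical versions of $F_X$ and $F$ in one batch, and define

$$Z=\int_0^{\bar y}\frac{|\hat F_X(u)-F_X(u)|+|\hat F(u)-F(u)|}{\max\{u,\omega\sigma\}^a}\,du.$$

The numerator has mean at most $C_2u^{a/2}N^{-1/2}$. Since $a>2$, it follows that $\mathbb EZ\le C_3\omega^{1-a/2}N^{-1/2}$. Therefore $Z\le\gamma_1\omega$ in all $2d$ batches, except with probability at most $C_4(N\omega^a)^{-1/2}$.

Work on this event. Expected shortfalls are integrals of distribution functions, so for all $t\in(\omega\sigma,\bar y]$,

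$$\hat{\mathbb E}G_t\ge\gamma_1\omega t^a,\qquad\hat{\mathbb E}(t-Y)^+\le C_5t^{a+1}.$$

Since $|G_t|\le t$ on $\Xi$ and $\hat{\mathbb E}G_t\ge0$,
$$\hat{\mathbb E}G_t^2\le2t\,\hat{\mathbb E}G_t^+\le2C_5t^{a+2}.$$

Take $\lambda=\gamma_2\omega/t^2$ with $\gamma_2=\min\{\sigma/2,\gamma_1/(4C_5)\}$. Then $|\lambda G_t|\le1/2$ on $\Xi$, and

$$\hat{\mathbb E}\log(1+\lambda G_t)\ge\lambda\hat{\mathbb E}G_t-\lambda^2\hat{\mathbb E}G_t^2\ge\tfrac12\gamma_1\gamma_2\,\omega^2t^{a-2}\ge\gamma_3\omega^a.$$

By Lemma 1, $x$ is feasible for BDRSOSDCP if $\gamma_3\omega^a\ge r$. We have $r\le C_6L/M$, $N\ge M/(4d)$ and $L>1$. Choosing $\omega^a$ to be a large enough multiple of $L/M$ therefore makes $x$ feasible with probability at least $1-\delta$. Its regret is $\omega(c^\top\bar x-v^*)$.

**Part 2.** Let $S_\Delta=\{x\in\mathcal K(P):c^\top x\le v^*+\Delta\}$. By compactness and Assumption 4, there is $\kappa>0$ such that $\max_\Xi(f_0-f(x,\cdot))\ge\kappa$ for all $x\in S_\Delta$ and all small $\Delta$. Put $\gamma_4=\kappa/(2\bar y)$. For small $u>0$, let $\Delta=\mu\gamma_4u$.

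Fix $x\in S_\Delta$. There are points $\xi^0$ with $f(x,\xi^0)\le\gamma_4u$ and $\xi^1$ with $f_0(\xi^1)-f(x,\xi^1)\ge\kappa$. Let $\alpha=u/\bar y$ and $\xi=(1-\alpha)\xi^0+\alpha\xi^1$. Then

$$\min\{u,f_0(\xi)\}\ge\alpha f_0(\xi^1),\qquad f(x,\xi)\le\gamma_4u+\alpha f(x,\xi^1).$$

Hence $G_{x,u}(\xi)\le-\gamma_4u$.

The set $S_\Delta$ is compact and convex, and $G_{x,u}$ is concave in $x$. The minimax theorem thus yields a single $R\in\mathcal M(\Xi)$ with $\mathbb E_RG_{x,u}\le-\gamma_4u$ for all $x\in S_\Delta$. Under $P$, we have $\mathbb E_PG_{x,u}\le uF(u)\le\bar ku^{a+1}$.

Let $w=L/(4M)$, and choose $u$ so that $\bar ku^a=\gamma_4w/2$. Under $Q=(1-w)P+wR$, no point of $S_\Delta$ dominates the benchmark. Since $Q^M\ge(1-w)^MP^M$, a safe policy returns a point of $S_\Delta$ with $P^M$-probability at most $\beta(1-w)^{-M}\le\sqrt\beta$. It returns a point outside $\mathcal K(P)$ with probability at most $\beta$. In all other cases its regret exceeds $\Delta$, which is a constant multiple of $(L/M)^{1/a}$. ∎

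### 4.2 A curse of dimensionality with one decision variable

Let $m\ge3$, and let $P$ be uniform on $\Xi=[0,1]^m$. There are $m$ risky assets with gross returns $4\xi_1,2\xi_2,\dots,2\xi_m$, and cash with gross return one. Consider the funds with weights $(1,\dots,1)/m$ and $(1/3,5/3,1,\dots,1)/m$. Their returns are

$$S=\frac2m\Big(2\xi_1+\xi_2+\sum_{j\ge3}\xi_j\Big),\qquad S_0=\frac2m\Big(\frac23\xi_1+\frac53\xi_2+\sum_{j\ge3}\xi_j\Big).$$

The investor puts a fraction $x$ in the first fund and the rest in cash. The benchmark is half cash and half the second fund. Since $\mathbb E_PS>1$, maximizing expected return means solving

$$\max_{0\le x\le1}\ x\quad\text{s.t.}\quad1-x+xS\ \succeq^P_{(2)}\ \tfrac12+\tfrac12S_0.\tag{10}$$

**Proposition 3.** Problem (10) has optimal solution $x^*=1/2$ and satisfies Assumptions 3 and 4 with $a=m$.

*Proof.* We have $\underline y=1/2$, and $F(u)$ is a constant multiple of $u^m$ for small $u$. Since $\min_\Xi f(x,\cdot)=1-x$, feasibility requires $x\le1/2$.

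Exchanging $\xi_1$ and $\xi_2$ shows that $S$ has the law of $S_0+\frac2{3m}(\xi_1+\xi_2)$. Hence $\mathbb E_PG_{1/2,t}>0$ for all $t>1/2$, and $x^*=1/2$. Assumption 4 holds with $\mu=1$, because $f(1/2,e_2)<f_0(e_2)$ at the second unit vector $e_2$.

For $t\le1$, the function $\min\{t,1+x(S-1)\}$ is nonincreasing in $x$. For $t\ge1$, the mean $\mathbb E_PG_{1/2,t}$ is bounded away from zero. So any $\bar x$ slightly below $1/2$ satisfies Assumption 3. ∎

At a fixed confidence level, reaching regret $\Delta$ safely in (10) thus takes order $\Delta^{-m}$ observations, and BDRSOSDCP achieves this order.

### 4.3 Comparison with Wasserstein ambiguity

**Theorem 5 (Suboptimality of WDRSOSDCP).** Consider (10), with the $\ell_1$ or $\ell_\infty$ reference metric. Let $\epsilon_M$ be any deterministic radii for which WDRSOSDCP is $1/4$-safe. For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for all large $M$, its regret exceeds $\gamma M^{-1/(2m+2)}$ with probability at least $1-\delta$.

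*Proof.* Write $x=1/2-y$, so that $y$ is the regret.

**Step 1: safety requires a radius of order at least $M^{-1/2}$.** Sample from $Q=\frac12\delta_0+\frac12\delta_{e_2}$. The payoff difference $f-f_0$ equals $y$ at $0$ and $y(1-2/m)-2/(3m)$ at $e_2$. At $y_0=1/(3(m-1))$ these values are $y_0$ and $-y_0$. Every $y<y_0$ has a negative mean difference, and so violates dominance under $Q$.

Let $\hat p$ be the observed frequency of $e_2$, and let $g(y)$ be the empirical mean of $f-f_0$. Then $g(y_0)=y_0(1-2\hat p)$.

Take $y$ close to $y_0$. For $t\le1-x$ we have $G_{x,t}\ge0$ on $\Xi$. For $t>1-x$, the empirical mean of $G_{x,t}$ is at least $g(y)$. The functions $G_{x,t}$ have a common Lipschitz constant $C$, so $x$ is feasible for WDRSOSDCP when $g(y)\ge C\epsilon_M$.

Consequently, if $y_0(1-2\hat p)>C\epsilon_M$, then some $y<y_0$ is feasible and the returned solution violates dominance. This event must have probability at most $1/4$. By the central limit theorem, $\epsilon_M\ge\gamma'M^{-1/2}$ for some $\gamma'>0$ and all large $M$.

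**Step 2: the cost of a radius.** Now sample from the uniform distribution. Let $0<u\le5/(3m)$ and $t=1/2+u$. Move every observation with $f_0<t$ to the level $f_0=t$ by increasing its second coordinate. The moved points stay in the cube, and the transport cost is $\frac{3m}5\hat{\mathbb E}(t-f_0)^+$, where the average is now over the whole sample.

This cost has mean at most $C'u^{m+1}$. It is therefore below $\epsilon_M$ with probability at least $1-C'u^{m+1}/\epsilon_M$.

Under the moved distribution, $G_{x,t}\le0$ almost surely. At the point $\frac{3mu}5e_2$, we have $f_0=t$ and

$$f-t=y\Big(1-\frac{6u}5\Big)-\frac{2u}5,$$

which is negative for all $y\le u/3$. Mixing in a small mass at this point keeps the distribution in the Wasserstein ball and excludes all such $y$. Taking $u$ to be a small multiple of $M^{-1/(2m+2)}$ finishes the proof. ∎

Thus WDRSOSDCP needs at least order $\Delta^{-2m-2}$ observations to reach regret $\Delta$ in (10). With a radius of order $M^{-1/m}$, as in the guarantee of [Peng and Delage 2024], Step 2 raises this bound to $\Delta^{-m(m+1)}$.

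**Example (A benchmark that can default).** Data-dependent radii do not always help. Maximize $x\in[0,1]$ with $\Xi=[0,1]^2$, $f=(1-x)\xi_1+x\xi_2$ and $f_0=\xi_1$.

Given any sample and any $\epsilon>0$, take $0<u<\min\{\epsilon,1\}$. Replace $\xi_1$ by $\max\{\xi_1,u\}$ and mix in a small mass at $(u,0)$. This excludes every $x>0$ at the threshold $u$. So WDRSOSDCP returns the benchmark for every positive radius.

Now let $P$ be supported on $\{0,1\}^2$ with $\mathbb E_P\xi_2>\mathbb E_P\xi_1$. For $0<t\le1$, we have $G_{1,t}=t(\xi_2-\xi_1)$ almost surely and $b_1(t)=t$. Apply Lemma 1 with $\lambda$ a small multiple of $1/t$. For fixed $n$ and $\beta$, the law of large numbers shows that BDRSOSDCP returns the exact optimum $x=1$ with probability tending to one.

## 5. Concluding Remarks

- Batching gives an exact finite sample dominance guarantee from concavity, continuity and compactness alone.
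- For fixed $d$ and negligible error probabilities with $\beta\ge e^{-M}$, the batched KL model uses the data optimally to leading order. Theorem 2 does not preserve the exponent of the probability of missing the target, and its constants are large.
- At fixed confidence we prove optimality only in rate, and only under Assumptions 3 and 4. The optimal constant in that regime remains open.
- Under those assumptions, the rate is set by how rarely the benchmark comes close to its worst case. It can therefore deteriorate with the number of assets even when there is a single decision variable.

## Bibliography

- Arnold, S., Choe, Y. J., Scarsini, M., Tsetlin, I. (2026). Betting on bets: Anytime-valid tests for stochastic dominance. arXiv:2604.21851.
- Bennouna, A., Van Parys, B. P. G. (2021). Learning and decision-making with data: Optimal formulations and phase transitions. arXiv:2109.06911.
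- Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Science* 59.
- Ben-Tal, A., Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.
- Calafiore, G. C., Campi, M. C. (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control* 51.
- Davidson, R., Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. *Econometric Reviews* 32.
- Dentcheva, D., Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* 14.
- Dentcheva, D., Ruszczyński, A. (2010). Robust stochastic dominance and its application to risk-averse optimization. *Mathematical Programming* 123.
- Duchi, J. C., Glynn, P. W., Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* 46.
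- Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research* 71.
- Honda, J., Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Liu, Z., Van Parys, B. P. G., Lam, H. (2023). Smoothed $f$-divergence distributionally robust optimization. arXiv:2306.14041.
- Mei, Y., Liu, J., Chen, Z. (2022). Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. *SIAM Journal on Optimization* 32.
- Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- Peng, C., Delage, E. (2024). Data-driven optimization with distributionally robust second order stochastic dominance constraints. *Operations Research* 72, 1298–1316.
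- Van Parys, B. P. G., Mohajerin Esfahani, P., Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science* 67.
- Xue, S., Sun, Y., Yurochkin, M. (2022). Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*; arXiv:2301.06195.
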